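# A Cube-Root Law of Regret for Logistic Autoregression with Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic autoregression predicts the next symbol of a binary sequence by logistic regression on the previous $d$ symbols. We study its minimax regret under logarithmic loss over $T$ rounds, for weights of norm at most $R$. If the features were fixed in advance, the regret would be $O(d\log T)$ for every $R$. We show that large weights cost far more when the features are past labels, and we determine the exponent. Let $T=d^{\alpha}$ with fixed $\alpha>1$, and let $R=\infty$ or $\log R=d^{\rho}$ with fixed $\rho>0$. As $d\to\infty$, the minimax regret is

$$d^{o(1)}\cdot\min\{T,\; d\,T^{1/3},\; d^2,\; d\log R\}.$$

With unbounded weights, the regret is therefore nearly linear up to $T=d^{3/2}$ and then follows a cube-root law up to $T=d^3$. The same law gives the logarithm of the number of sequences that one threshold neuron with memory $d$ can generate. For the lower bound we construct a neuron that reads the digits of its own weights, using multivariate finite differences and Behrend's sphere argument. The upper bound is a code based on the arithmetic of subset sums and on constraint sampling.

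**Keywords:** Online learning, minimax regret, Markov sources, threshold recurrences, discrete geometry

## 1. Introduction

The usual regret bounds for logistic regression grow with the logarithm of the weight norm $R$. Drmota et al. (2026a) showed that this growth stops when the features are known in advance. For random features on a sphere and $R$ at least of order $T\log T$, the coefficient of $\log T$ in the regret lies between $d-1$ and $d+1$. Their explanation is geometric: large weights make the experts nearly deterministic, and few label sequences can be split by a hyperplane.

In universal compression the features are usually the preceding symbols, so they are not known in advance. Each sequence then has its own hyperplane arrangement, and counting the chambers of one arrangement no longer bounds the regret. In this paper we locate the phase transitions for the basic model of this kind.

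In round $t$ the learner assigns a probability to a label $y_t\in\{0,1\}$, observes the label, and pays the logarithmic loss. We put $y_t=0$ for $t\le 0$. The expert with weights $\mathbf w\in\mathbb R^{d+1}$ predicts

$$P_{\mathbf w}(y_t=1\mid y^{t-1})=p(\langle \mathbf w,\mathbf x_t\rangle),\qquad \mathbf x_t=(1,y_{t-1},\dots,y_{t-d}),\tag{1}$$

where $p(u)=1/(1+e^{-u})$. A learner is a distribution $\widehat P$ on $\{0,1\}^T$, and the minimax regret is

$$r^R(d,T)=\inf_{\widehat P}\ \max_{y^T}\ \sup_{\|\mathbf w\|\le R}\ \log\frac{P_{\mathbf w}(y^T)}{\widehat P(y^T)}.$$

By Shtarkov (1987),

$$r^R(d,T)=\log S^R(d,T),\qquad S^R(d,T)=\sum_{y^T}\ \sup_{\|\mathbf w\|\le R}P_{\mathbf w}(y^T).\tag{2}$$

This quantity is nondecreasing in $d$, $T$ and $R$. Throughout, $\log$ has base 2 and implied constants are absolute.

### 1.1. Related Work

For arbitrary sequential features of bounded norm, Bayesian mixtures have regret $O(d\log(RT))$ (Kakade and Ng, 2004; Foster et al., 2018). For a fixed design, bounds independent of $R$ appear in Qian et al. (2024) and Drmota et al. (2026a). Chardon et al. (2026) used hyperplane arrangements to obtain $d\log(eT/d)$ for every design with $T\ge d$. Drmota et al. (2026b) determined the regret for random features and $R$ up to almost $T$. These fixed-design results do not apply to (1). For unrestricted Markov sources, which have $2^d$ parameters, see Jacquet and Szpankowski (2004).

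The deterministic limit of (1) is a threshold neuron with memory, a model studied by Cosnard et al. (1992) and Eisenstein et al. (1995). It has recently been used as a model of chain-of-thought generation. Joshi et al. (2025) showed that such a neuron can simulate threshold circuits, and Magen et al. (2026) developed this simulation further. Doron-Arad et al. (2026a,b) proved lower bounds quadratic in $d$ for learning such generators from prompts and final outputs.

Maass and Turán (1994) showed that an adversary who chooses every feature vector freely can force $\Omega(d^2)$ mistakes for a threshold gate. In (1), each round changes the feature vector only by shifting in one bit, and that bit is the previous label.

For $R=\infty$, standard counting gives $r^\infty(d,T)=O(\min\{T,\,d^2+d\log T\})$. We know of no earlier improvement of this bound for $T\le d^3$, and of no earlier determination of the exponent in that range.

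### 1.2. Summary of Contributions

Theorems 6 and 7 give finite-sample lower and upper bounds with the following consequence.

**Theorem 1 (Informal)** *Fix $\alpha>1$ and $0<\rho\le\infty$. If $T=d^\alpha$ and $\log R=d^\rho$, then as $d\to\infty$*

$$r^R(d,T)=d^{\beta+o(1)},\qquad \beta=\min\Big\{\alpha,\ 1+\frac{\alpha}{3},\ 2,\ 1+\rho\Big\}.$$

| Horizon $T=d^\alpha$ | Regret for $R=\infty$ | Value of $\log R$ at which it is reached |
|---|---|---|
| $1<\alpha\le 3/2$ | $T$ | $T/d$ |
| $3/2\le\alpha\le 3$ | $d\,T^{1/3}$ | $T^{1/3}$ |
| $\alpha\ge 3$ | $d^2$ | $d$ |

*Table 1: The three phases, up to factors $d^{o(1)}$. For a fixed design the regret is $O(d\log d)$ in every row.*

Thus a model with $d+1$ parameters has per-symbol regret $d^{-o(1)}$ until $T=d^{3/2}$. The same exponent holds for the minimax expected redundancy. With $\rho=\infty$ it also holds for the optimal mistake bound and for the logarithm of the number of sequences generated by a threshold neuron (Corollary 8). The last statement is a counterpart, for sequences, of the function-counting theorem of Cover (1965).

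For $T$ polynomial in $d$, our two bounds differ by a factor $2^{O((\log d)^{2/3})}$. We do not know whether this factor can be removed. The upper bound does not give an efficient predictor.

## 2. Main Results

We first relate the Shtarkov sum to a counting problem. We then give two lemmas on what a single neuron can compute and use them to derive the lower bound. The upper bound is proved in Section 3, and implementation details are in Appendix A.

**Self-Splittable Sequences.** Adapting the terminology of Drmota et al. (2026a), we call $y^T$ *self-splittable* if some witness $\mathbf w$ satisfies $(2y_t-1)\langle\mathbf w,\mathbf x_t\rangle>0$ for all $t\le T$. The smallest of these numbers is the *margin*. Let $N(d,T)$ be the number of self-splittable sequences.

An *offset* is $+\infty$, $-\infty$, or a multiple of $1/T$ in $[-T,T]$. For a vector $\xi$ of $T$ offsets, let $N_\xi$ count the sequences generated by

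$$y_t=\mathbf 1[\langle\mathbf w,\mathbf x_t\rangle>\xi_t]$$

as $\mathbf w$ ranges over $\mathbb R^{d+1}$. Lowering the intercept slightly removes ties, so $N_0=N(d,T)$. Part (ii) below is a discretized version, for (1), of the reduction to arrangements in Chardon et al. (2026).

**Lemma 2** *Let $T\ge2$.*

*(i) If $N$ distinct sequences of length $T$ have witnesses of margin at least $1/2$ and norm at most $R/(2\ln 2T)$, then $r^R(d,T)\ge\log N-1$.*

*(ii) We have $S^\infty(d,T)\le e^3\max_\xi N_\xi$.*

**Proof** (i) Multiply each witness by $2\ln 2T$. Each label of its sequence then has conditional probability at least $1-1/(2T)$. The sequence therefore contributes at least $1/2$ to (2).

(ii) For $1\le k<T$, let $\zeta_k$ be a multiple of $1/T$ nearest to $p^{-1}(k/T)$. Then $|\zeta_k|\le T$ and $|p(\zeta_k)-k/T|\le 1/T$. For every real $u$, at least $Tp(u)-2$ of the $\zeta_k$ are below $u$, and at least $T(1-p(u))-2$ are not.

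Add two copies each of $-\infty$ and $+\infty$, and draw the $\xi_t$ independently and uniformly from this list of $T+3$ offsets. A given $\mathbf w$ generates $y^T$ with probability at least

$$\Big(\frac{T}{T+3}\Big)^TP_{\mathbf w}(y^T)\ge e^{-3}P_{\mathbf w}(y^T).$$

Hence $y^T$ is counted by $N_\xi$ with probability at least $e^{-3}\sup_{\mathbf w}P_{\mathbf w}(y^T)$. Summing over $y^T$ proves the claim. ■

**Delay Networks and Filters.** A *delay network* with $P$ gates and span $\Delta$ consists of bits $z_a(\tau)$, $1\le a\le P$. They vanish for $\tau<0$, and for $\tau\ge0$ they satisfy

$$z_a(\tau)=\mathbf 1\Big[c_a+\sum_{b=1}^P\sum_{\ell=0}^{\Delta}W_{ab}(\ell)\,z_b(\tau-\ell)\ge0\Big].$$

The coefficients are integers, and $W_{ab}(0)=0$ for $b\ge a$. The *mass* $H$ is the sum of the absolute values of all coefficients.

The next lemma uses the interleaving idea of Joshi et al. (2025). We need a version that allows delays and starts from the all-zero past, and we prove it in Appendix A.1.

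**Lemma 3** *For every $P$ there are integers $0<\pi_1<\dots<\pi_P<F=O(P^3)$ with the following property. For every delay network with $P$ gates, span $\Delta$ and mass $H$, there is an infinite binary sequence with*

$$y_{1+\tau F+\pi_a}=z_a(\tau)\qquad(\tau\ge0,\ 1\le a\le P)$$

*that has a witness of memory $(\Delta+1)F$, margin at least $1/2$ and norm $O(F(H+P))$.*

Our network will read its own weights by binary search. A comparison at depth $K$ must cancel the $K$ digits found so far. Rewriting them before each comparison would cost $K$ steps per digit, so we build filters that let many comparisons share the same written data.

Fix $m\ge2$, and put $M=2m$ and $[m]=\{0,\dots,m-1\}$. For a digit vector $\mathbf a$, let $|\mathbf a|$ be the sum of its digits, and let $\mathbf a^+$ be the result of adding $m$ to every digit. Binomial coefficients of vectors are products over coordinates.

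Index a block of $M^{e+n}$ consecutive steps by base-$M$ digits $(\mathbf k,\mathbf z)\in[M]^e\times[M]^n$, most significant first. Suppose we are given a *page* $\mathbf s\in[m]^n$ and an *array* $X:[m]^e\times[m]^n\to\{0,\pm1\}$. We encode them in integer signals $Z_{\delta,\gamma,c}$, where $0\le\delta\le em$ and $0\le\gamma,c\le nm^2$:

$$Z_{\delta,\gamma,c}(\mathbf k,\mathbf z)=\mathbf 1[\gamma=\|\mathbf s\|^2]\sum_{\substack{\mathbf b\in[m]^e\\|\mathbf b|=\delta}}\ \ \sum_{\substack{\mathbf i\in[m]^n:\ \mathbf i^+-\mathbf s=\mathbf z\\ \langle\mathbf i,\mathbf s\rangle=c}}\binom{\mathbf k}{\mathbf b}X(\mathbf b,\mathbf i).\tag{3}$$

A *table* $\omega:[m]^n\times[m]^e\to\mathbb Z$ and a *colour* $c$ define the filter

$$\Phi_c(\mathbf k,\mathbf z)=\sum_{\mathbf s',\mathbf a}\omega(\mathbf s',\mathbf a)\sum_{\mathbf g\in[m]^e}(-1)^{|\mathbf g|}\binom{\mathbf a}{\mathbf g}\,Z_{|\mathbf a|,\|\mathbf s'\|^2,c}(\mathbf k-\mathbf g,\mathbf z-\mathbf s').\tag{4}$$

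The last argument means a delay by the integer whose base-$M$ digits are $(\mathbf g,\mathbf s')$. Thus $\Phi_c$ is a time-invariant linear filter, and its coefficients depend on neither the page nor the array.

**Lemma 4** *For all $\mathbf k\in[m]^e$ and $\mathbf i\in[m]^n$,*

$$\Phi_{\langle\mathbf i,\mathbf s\rangle}(\mathbf k^+,\mathbf i^+)=\sum_{\mathbf b\in[m]^e}\omega(\mathbf s,\mathbf b)\,X(\mathbf b,\mathbf i).$$

**Proof** Every digit of $(\mathbf k^+,\mathbf i^+)$ is at least $m$. The subtractions in (4) therefore involve no borrowing and stay in the block.

A term with index $\mathbf s'$ can read $X(\cdot,\mathbf i')$ only if

$$\|\mathbf s'\|^2=\|\mathbf s\|^2,\qquad \mathbf i'=\mathbf i+\mathbf s-\mathbf s',\qquad\langle\mathbf i',\mathbf s\rangle=\langle\mathbf i,\mathbf s\rangle.$$

These conditions give $\|\mathbf s-\mathbf s'\|^2=0$, so $\mathbf s'=\mathbf s$ and $\mathbf i'=\mathbf i$.

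The sum over $\mathbf g$ applies the backward difference of order $\mathbf a$ to the polynomial $\binom{\cdot}{\mathbf b}$, where $|\mathbf b|=|\mathbf a|$. The result is $1$ if $\mathbf a=\mathbf b$. Otherwise some coordinate of $\mathbf a$ exceeds that of $\mathbf b$, and the result is $0$. ■

The first step is the sphere argument of Behrend (1946), in the form used to construct induced matchings (Ruzsa and Szemerédi, 1978; Alon et al., 2013). It lets the signal choose which page of the table is read. The second step makes the same value available at $m^e$ different times.

**Lower Bound for the Shtarkov Sum.** Fix integers $m\ge2$, $h,E\ge1$ and $n,q\ge0$, and put

$$\nu=2n+q,\qquad K=m^{n+q},\qquad B=(\nu+2)\,m\log(2E).$$

**Lemma 5** *There is a family of delay networks, indexed by the choices of $Em^\nu K$ signs, whose runs over the first $2^\nu EK^3$ steps are pairwise distinct. They have a common number of gates $P$, and*

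$$P\le B^{O(h)}m^{2n/h},\qquad \Delta\le\big((E-1)m^q+1\big)M^\nu,\qquad \log H\le K+O\big(m\nu+\log(2EP)\big).$$

**Proof** Digit vectors are ordered lexicographically. Divide time into *epochs* $(\mathbf s,\mathbf v,f)\in[m]^n\times[m]^q\times[E]$. An epoch consists of *sweeps* $\mathbf u\in[m]^q$, and a sweep has $M^\nu$ steps. The total number of steps is $KE\cdot m^q\cdot M^\nu=2^\nu EK^3$.

To each epoch and each *thread* $\mathbf i\in[m]^n$ we assign $K$ signs $\sigma_1,\dots,\sigma_K$, which uses $Em^\nu K$ signs in total. We store them in the integer

$$\theta(\mathbf s,\mathbf v,f,\mathbf i)=\sum_{j=1}^K\sigma_j2^{K-j}.$$

Let $j(\mathbf u,\mathbf k)\in\{1,\dots,K\}$ be the rank of $(\mathbf u,\mathbf k)$ in $[m]^q\times[m]^n$. Position $(\mathbf k,\mathbf u,\mathbf i)^+$ of sweep $\mathbf u$ is the *query* of thread $\mathbf i$ with number $j=j(\mathbf u,\mathbf k)$.

The network has a signal $A$ that vanishes outside queries. We arrange that at this query $A=\sigma_j$, which makes the runs distinct. Now $\sigma_j$ is the sign of the nonzero integer

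$$\theta(\mathbf s,\mathbf v,f,\mathbf i)-\sum_{j'<j}\sigma_{j'}2^{K-j'}.\tag{5}$$

A thread meets its queries in increasing order of $j$. By induction, the signs subtracted in (5) have already appeared in $A$.

We obtain (5) as a sum of filter outputs from three kinds of *module*. Each module cuts time into blocks and encodes one page and one array per block by (3). Table entries not specified below are zero. The stated contributions follow from Lemma 4 when the colour is chosen as in that lemma.

*(a) The stored number.* The blocks are sweeps, so $e=n+q$, and the page is $\mathbf s$. We put $X((\mathbf k',\mathbf u'),\mathbf i)=1$ if $f=0$, $\mathbf k'=\mathbf i$ and $\mathbf u'=\mathbf v$, and $X=0$ otherwise.

This module has $E$ filters. Filter $f'\in[E]$ has the table $\omega(\mathbf s,(\mathbf i,\mathbf v))=\theta(\mathbf s,\mathbf v,f',\mathbf i)$ and an additional delay of $f'$ epochs. In epoch $(\mathbf s,\mathbf v,f)$, only filter $f$ reads a nonzero array. The contribution is the first term of (5).

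*(b) Signs from earlier sweeps.* The blocks are sweeps and the page is $\mathbf 0$. In sweep $\mathbf u$ and for $\mathbf u'<\mathbf u$, the entry $X((\mathbf k',\mathbf u'),\mathbf i)$ is the answer to query $j(\mathbf u',\mathbf k')$ of thread $\mathbf i$ in the current epoch. The other entries are zero. The table is $\omega(\mathbf 0,(\mathbf k',\mathbf u'))=-2^{K-j(\mathbf u',\mathbf k')}$. This contributes the terms of (5) found in earlier sweeps.

*(c) Signs from the current sweep.* Cut the $n$ digits of $\mathbf k$ into consecutive groups $\mathbf k_1,\dots,\mathbf k_h$ of at most $\lceil n/h\rceil$ digits each. There is one module for every $l\le h$ and every possible value $\boldsymbol\kappa$ of $\mathbf k_l$. Its blocks are obtained by fixing the first $l$ groups of digits of the position in a sweep.

Its array is zero unless these groups equal $(\mathbf k_1,\dots,\mathbf k_l)^+$ with $\boldsymbol\kappa<\mathbf k_l$. In that case the page is $(\mathbf k_1,\dots,\mathbf k_{l-1},0,\dots,0)$, and $X((\mathbf k',\mathbf u'),\mathbf i)$ is the value of $A$ at position

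$$(\mathbf k_1,\dots,\mathbf k_{l-1},\boldsymbol\kappa,\mathbf k',\mathbf u',\mathbf i)^+$$

of the current sweep. Here $\mathbf k'$ ranges over the last $h-l$ groups. This position lies in an earlier block, and $A$ vanishes there unless $\mathbf u'=\mathbf u$. The table entry for this page and $(\mathbf k',\mathbf u')$ is $-2^{K-j'}$, where

$$j'=j\big(\mathbf u',(\mathbf k_1,\dots,\mathbf k_{l-1},\boldsymbol\kappa,\mathbf k')\big).$$

Every earlier query of thread $\mathbf i$ in this sweep is counted exactly once, according to the first group in which it differs from $\mathbf k$. These modules therefore supply the remaining terms of (5).

It remains to choose the colours. Module (b) always needs colour $0$, and the modules in (c) with the same $l$ need the same colour. Together with (a), there are $h+1$ colours to choose. For each of the $(nm^2+1)^{h+1}$ choices we include a *comparator*, a gate that tests whether the corresponding sum of filter outputs is nonnegative. At a query, a Boolean circuit computes the correct colours from the time and sets $A=\pm1$ according to that comparator.

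Appendix A.2 shows that the network can produce all the signals within the stated bounds on $P$, $\Delta$ and $H$. ■

We now choose the parameters. Let $d\ge2$, $\lambda=\log d$, $h=\lceil\lambda^{1/3}\rceil$ and $m=2^h$. Suppose that $Em^\nu\le d$, and that $q=0$ or $E=1$. Then

$$\nu\le\lambda^{2/3},\qquad m^{2n/h}\le 2^{\lambda^{2/3}},\qquad \log B=O(\lambda^{1/3}).$$

Put $G=2^{C_1\lambda^{2/3}}\ge m$, with $C_1$ a large absolute constant. Lemmas 3 and 5 give $2^{Em^\nu K}$ distinct sequences of a common length $T'$. Their witnesses have margin at least $1/2$, and

$$\text{memory}\le GEm^\nu,\qquad T'\le GEK^3,\qquad \log\big(2\|\mathbf w\|\ln 2T'\big)\le K+G.\tag{6}$$

Define

$$K_0=\min\{T/d,\ T^{1/3},\ d,\ \log R\}\tag{7}$$

and assume $K_0\ge G^5$. Let $K$ be the largest power of $m$ not exceeding $K_0/G$, and let $d'=d/G\ge K$.

- If $K^2\le d'$, take $q=0$, $m^n=K$ and $E=\lfloor d'/K^2\rfloor$. Then $T'\le dK\le T$.
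- If $K^2>d'$, take $E=1$, let $m^n$ be the largest power of $m$ not exceeding $d'/K$, and let $m^q=K/m^n$. Then $T'\le GK^3\le K_0^3\le T$.

In both cases $d'/m\le Em^\nu\le d'$, so the memory is at most $d$. Also $K+G\le K_0\le\log R$. The number of signs satisfies $Em^\nu K\ge dK_0/G^4$. Lemma 2(i) and monotonicity give

$$r^R(d,T)\ge dK_0/G^4-1\ge dK_0/G^5.\tag{8}$$

**Upper Bound for the Shtarkov Sum.** By Lemma 2(ii), it suffices to encode the sequences counted by $N_\xi$. Cut the sequence into blocks of length $L$. Within a block, labels affect one another only through the first $L$ lag weights, and the subset sums of these weights have only $O(L)$ scales. This lets us remove the feedback within all blocks at a total cost of about $dL$ bits. After we reveal $s$ suitable blocks, each remaining block costs about $d/s$ bits on average. Up to logarithms, the code has length

$$dL+ds+\frac TL\cdot\frac ds,$$

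which is smallest for $L=s=T^{1/3}$. Section 3 gives the proof.

**Summary of Main Theorems.** The first theorem was proved in (6)–(8).

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\Gamma=2^{C(\log d)^{2/3}}$. If the number $K_0$ in (7) is at least $\Gamma$, then*

$$r^R(d,T)\ge\Gamma^{-1}\min\{T,\ dT^{1/3},\ d^2,\ d\log R\}.$$

*For $R=\infty$, the same lower bound holds for $\log N(d,T)$.*

**Theorem 7** *For all $d,T\ge2$ and $2\le R\le\infty$,*

$$r^R(d,T)=O\Big(\min\big\{T,\ dT^{1/3}(\log T)^{2/3},\ d(d+\log T),\ d\log(RT)\big\}\Big).$$

*The first three bounds also hold for $\log N(d,T)$.*

**Corollary 8** *Fix $\alpha>1$ and $0<\rho\le\infty$. Let $T=\lceil d^\alpha\rceil$, $R=2^{d^\rho}$ and $\beta=\min\{\alpha,1+\alpha/3,2,1+\rho\}$. As $d\to\infty$, both $r^R(d,T)$ and the minimax expected redundancy*

$$\inf_{\widehat P}\ \sup_{\|\mathbf w\|\le R}\mathrm{KL}(P_{\mathbf w}\,\|\,\widehat P)$$

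*are $d^{\beta+o(1)}$. For $\rho=\infty$, so are $\log N(d,T)$ and the least number of mistakes that a deterministic predictor can guarantee on self-splittable sequences of length $T$.*

**Proof** The claims about $r^R$ and $\log N(d,T)$ follow from the two theorems.

The redundancy is at most $r^R$. For its lower bound, put the uniform prior on the $N$ scaled witnesses used in (8). Each generates its own sequence with probability at least $1/2$. By Fano's inequality, the mutual information between weights and sequence is at least $\frac12\log N-1$, and this bounds the redundancy from below.

The halving algorithm makes at most $\log N(d,T)$ mistakes. Conversely, a sequence is determined by the times at which a given deterministic predictor errs. A guarantee of $k$ mistakes therefore implies $N(d,T)\le(T+1)^k$. ■

## 3. Analysis

This section proves Theorem 7. Three of its four bounds are elementary.

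The bound $T$ is immediate from (2). Next, $k$ affine functions on $\mathbb R^D$ produce at most

$$\sum_{j\le D}\binom kj\le(k+1)^D\tag{9}$$

patterns of positive and nonpositive values. A sequence counted by $N_\xi$ is determined by the pattern of at most $T2^d$ functions $\langle\mathbf w,\mathbf x\rangle-\xi_t$. With Lemma 2(ii), this gives $O(d(d+\log T))$.

Finally, $\ln P_{\mathbf w}(y^T)$ is $T$-Lipschitz in the $\ell_1$ norm of $\mathbf w$. Rounding to a grid of mesh $1/((d+1)T)$ gives $r^R=O(d\log(dRT))$. This is $O(d\log(RT))$ for $T\ge d$, and for $T<d$ the bound $T$ suffices.

The cube-root bound follows from the first and third bounds unless $d\le T\le d^3$, so we assume this range. Put

$$D=d+2,\qquad Q=4DT^2,\qquad\Lambda=Q^2.$$

Then $\log\Lambda=O(\log T)$ and $2DQ\le\Lambda/8$.

### 3.1. Integer Vectors and Scales

A linear combination is *short* if its real coefficients are at most $Q$ in absolute value. The following pigeonhole argument is of the kind used for linear decision trees by Kane et al. (2019).

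**Lemma 9** *Let $1\le k\le D$. In any sequence of $2k$ vectors of $\mathbb Z^k$ with entries at most $T^2$ in absolute value, some vector is a short combination of its predecessors.*

**Proof** There are $(Q+1)^{2k}$ combinations with coefficients in $\{0,\dots,Q\}$. They take at most $(4kQT^2+1)^k\le(Q^2+1)^k$ values, so two of them coincide. Subtract them and solve for the last vector with a nonzero coefficient. ■

Let $L\le d$, and let $v_1,\dots,v_L$ be integers of absolute value at most $\Lambda^D$. We call the elements of

$$\Theta=\Big\{-\sum_{j\le L}u_jv_j:\ \mathbf u\in\{0,1\}^L\Big\}$$

*thresholds*. Their differences occupy few scales, a fact related to the decomposition of Frank and Tardos (1987).

**Lemma 10** *There are powers of $\Lambda$,*

$$\Lambda^{D+1}=\varepsilon_1>\varepsilon_2>\dots>\varepsilon_J=1,\qquad J\le8L,$$

*such that for every $j<J$, any two thresholds at distance less than $\varepsilon_j/\Lambda$ are at distance less than $\varepsilon_{j+1}$.*

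**Proof** Call $k$ occupied if some positive difference of thresholds lies in $[\Lambda^k,\Lambda^{k+1})$. Suppose that $4L$ values are occupied, and choose $2L$ of the same parity. They give differences $a_1,\dots,a_{2L}$ with $a_{i+1}>\Lambda a_i$.

Each $a_i$ is the scalar product of $(v_1,\dots,v_L)$ with a vector in $\{0,\pm1\}^L$. Since $2LQ<\Lambda$, none of these vectors is a short combination of its predecessors. This contradicts Lemma 9.

Now take as levels $1$, $\Lambda^{D+1}$, and both $\Lambda^k$ and $\Lambda^{k+1}$ for every occupied $k$. If a difference lies in $[\varepsilon_{j+1},\varepsilon_j)$, then $\varepsilon_{j+1}=\varepsilon_j/\Lambda$. This proves the claim. ■

### 3.2. Proof of the Upper Bound

Fix $\xi$ and a sequence counted by $N_\xi$. We describe a code from which a decoder who knows $\xi$ recovers the sequence. Labels at times with infinite offsets are known in advance.

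Put

$$\tilde{\mathbf x}_t=(y_{t-1},\dots,y_{t-d},1,-T\xi_t)\in\mathbb Z^D,$$

with last coordinate $0$ if $\xi_t$ is infinite. The inequalities $(2y_t-1)\langle\mathbf v,\tilde{\mathbf x}_t\rangle\ge1$, over the times with finite offsets, have a solution. A minimal face of their solution set contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. By Cramer's rule, after clearing denominators there is an integer solution with $\|\mathbf v\|_\infty\le D!\,T^{2D}\le\Lambda^D$.

Fix $L\le d$. The code begins with $v_1,\dots,v_L$, which takes $O(dL\log T)$ bits. The decoder then knows $\Theta$ and the levels of Lemma 10.

Cut time into $n=\lceil T/L\rceil$ blocks of length at most $L$. Obtain $\boldsymbol\phi_t$ from $\tilde{\mathbf x}_t$ by replacing with zero the labels that belong to the block of $t$. Thus $\boldsymbol\phi_t$ is known at the start of that block. Define

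$$f_t=\langle\mathbf v,\boldsymbol\phi_t\rangle,\qquad g_t=|\{\theta\in\Theta:\theta<f_t\}|.$$

We call $g_t$ the *rank* at time $t$. At a time with a finite offset, $y_t=\mathbf 1[f_t>\theta]$ for a threshold $\theta$ determined by the earlier labels of the block. Hence the ranks of a block determine its labels.

#### 3.2.1. Two Candidates for Each Rank

**Lemma 11** *There is an advice string of $O(dL\log T)$ bits with the following property. For every $t$, the advice, $\Theta$ and $\boldsymbol\phi_1,\dots,\boldsymbol\phi_t$ determine a set of at most two integers that contains $g_t$.*

**Proof** All $f_t$ and all thresholds have absolute value at most $\varepsilon_1/4$. Let $j(t)\ge1$ be the largest $j$ with $\operatorname{dist}(f_t,\Theta)<\varepsilon_j$.

The encoder and decoder maintain lists $\mathcal B_1,\dots,\mathcal B_J$, initially empty. An entry of $\mathcal B_j$ is a vector $\boldsymbol\phi$ together with a multiple of $\varepsilon_j/\Lambda^2$ nearest to $\langle\mathbf v,\boldsymbol\phi\rangle$.

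For $t=1,2,\dots$ and, within each $t$, for $j=1,\dots,j(t)$, the encoder checks whether $\boldsymbol\phi_t$ is a short combination of the vectors in $\mathcal B_j$. If it is not, the encoder appends it to $\mathcal B_j$ and records $t$, $j$ and the rounded value. By Lemma 9, each list has fewer than $2D$ entries. There are therefore $O(dL)$ records.

Whenever $\boldsymbol\phi_t$ is a short combination of $\mathcal B_j$, the decoder can estimate $f_t$ with error at most

$$2DQ\,\varepsilon_j/\Lambda^2\le\eta_j:=\varepsilon_j/(4\Lambda).\tag{10}$$

We claim that before reading a record $(t,j)$, the decoder knows an interval of length at most $3\varepsilon_j$ containing $f_t$. This is clear for $j=1$. For $j>1$, level $j-1$ has already been processed, so the decoder has an estimate $\hat f$ with error at most $\eta_{j-1}$. If $\varepsilon_{j-1}=\Lambda\varepsilon_j$, this estimate suffices.

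Otherwise $\varepsilon_{j-1}\ge\Lambda^2\varepsilon_j$. The thresholds within $\eta_{j-1}+\varepsilon_j$ of $\hat f$ then have mutual distances less than $\varepsilon_{j-1}/\Lambda$. By Lemma 10, they lie in an interval of length less than $\varepsilon_j$. One of them is within $\varepsilon_j$ of $f_t$, since $j\le j(t)$. This proves the claim.

It follows that a rounded value has $O(\Lambda^2)$ possibilities, and each record takes $O(\log T)$ bits.

After reading the records for time $t$, the decoder takes the largest $j$ for which $\boldsymbol\phi_t$ is a short combination of $\mathcal B_j$. Then $j\ge j(t)$. If $j=J$, estimate (10) determines the integer $f_t$.

If $j<J$, consider the thresholds within $\eta_j$ of the estimate. By Lemma 10, their mutual distances are less than $\varepsilon_{j+1}$, whereas $\operatorname{dist}(f_t,\Theta)\ge\varepsilon_{j+1}$. So $f_t$ lies either above all of them or below all of them. Its order relative to every other threshold is known. This leaves at most two ranks. ■

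#### 3.2.2. Sampling the Blocks

Let $\theta_t^-$ be the largest threshold below $f_t$, and let $\theta_t^+$ be the smallest threshold that is at least $f_t$. For a block $b$, let $\mathcal C_b$ be the family of constraints on $\mathbf v'\in\mathbb R^D$ given by

$$\langle\mathbf v',\boldsymbol\phi_t\rangle\ge\theta_t^-+1,\qquad\langle\mathbf v',\boldsymbol\phi_t\rangle\le\theta_t^+\qquad(t\text{ in block }b).$$

A constraint is omitted if its threshold does not exist. The vector $\mathbf v$ satisfies all these constraints. Any vector satisfying $\mathcal C_b$ gives the correct ranks on block $b$.

For a set $U$ of blocks, let $\mathcal C_U$ be the union of their families, and let $\mathbf v_U$ be its feasible point of least Euclidean norm. For $b\notin U$, let $k(U,b)$ be the least number of constraints of $\mathcal C_b$ whose addition to $\mathcal C_U$ makes the least-norm point equal to $\mathbf v_{U\cup\{b\}}$.

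The next lemma is a form of the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001).

**Lemma 12** *For every $s\le n$ there is a set $U$ of $s$ blocks with*

$$\sum_{b\notin U}k(U,b)\le\frac{nD}{s+1}.$$

**Proof** The case $s=n$ is trivial. Otherwise let $V$ be a set of $s+1$ blocks. The point $\mathbf v_V$ is a nonnegative combination of the inward normals of its tight constraints. By Carathéodory's theorem for cones, at most $D$ of them suffice. Every subfamily of $\mathcal C_V$ containing these constraints has the same least-norm point. Consequently

$$\sum_{b\in V}k(V\setminus\{b\},b)\le D.$$

Sum over all $V$. The average over $U$ of the sum in the statement is at most $D\binom n{s+1}/\binom ns\le nD/(s+1)$. ■

#### 3.2.3. Length of the Code

Take $U$ from Lemma 12. The code has four parts, each preceded by its length.

1. The integers $v_1,\dots,v_L$ and the advice of Lemma 11. These take $O(dL\log T)$ bits.
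2. The set $U$ and the $d$ labels preceding each of its blocks. These take $O(s(d+\log T))=O(sd)$ bits and determine $\boldsymbol\phi_t$ on those blocks.
3. The ranks on the blocks of $U$. They are determined by the pattern at $\mathbf v$ of at most $T2^L$ known affine functions $\langle\cdot,\boldsymbol\phi_t\rangle-\theta$. By (9), they take $O(d(L+\log T))$ bits.
4. For each $b\notin U$, the $k(U,b)$ constraints in the definition of that number. A constraint is named by its time $t$, one bit choosing between the candidates of Lemma 11, and one bit choosing the upper or lower constraint. In total these take $O((nd/s)\log T)$ bits.

The first three parts give the decoder $\mathcal C_U$. It then proceeds through the blocks in order. On reaching a block $b$, it knows all $\boldsymbol\phi_t$ up to the end of $b$, so it can compute the candidates for the ranks in $b$.

If $b\in U$, the ranks are already known. Otherwise the decoder reconstructs the constraints listed in part 4, computes $\mathbf v_{U\cup\{b\}}$, and reads off the ranks. In either case it recovers the labels of $b$. The code is therefore injective, and

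$$\log N_\xi=O\Big(dL\log T+ds+\frac{dT\log T}{Ls}\Big),$$

where the last term is absent if $s=n$.

Choose

$$L=\big\lceil(T/\log T)^{1/3}\big\rceil\le d,\qquad s=\min\big\{n,\ \lceil T^{1/3}(\log T)^{2/3}\rceil\big\}.$$

Then $\log N_\xi=O(dT^{1/3}(\log T)^{2/3})$ uniformly in $\xi$. Lemma 2(ii) and the identity $N_0=N(d,T)$ complete the proof of Theorem 7. ■

## Appendix A. Technical Details of the Construction

### A.1. Proof of Lemma 3

Append a copy of each gate, and let each original gate read its own past from that copy. This doubles the number of gates and adds $O(P)$ to the mass. We may thus assume $W_{aa}(\ell)=0$, and we keep the letters $P$ and $H$ for the enlarged network. Add a gate $z_0(\tau)=1$ for $\tau\ge0$, and represent $c_a$ as $W_{a0}(0)$.

Put

$$\pi_a=13\big(a+2(P+1)a^2\big)\quad(0\le a\le P),\qquad F=2\pi_P+13.$$

For $a\ne b$, the difference $\pi_a-\pi_b$ determines $a-b$ and $a^2-b^2$, and hence the pair $(a,b)$. Since $F>2\pi_P$, these differences are distinct and nonzero modulo $F$.

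Let $\Pi=\{\pi_0,\dots,\pi_P\}\cup\{1,4\}\subset\mathbb Z_F$. We call the positions $0$, $1$ and $4$ *markers*. They have the following property:

$$r,\ r-1,\ r-4\in\Pi-\Pi\quad\Longrightarrow\quad r\in\Pi.\tag{11}$$

Indeed, modulo 13 the elements of $\Pi-\Pi$ lie in $\{0,\pm1,\pm3,\pm4\}$, which forces $r\equiv0$, $1$ or $4$. The only differences with residues $\pm3$ are $\pm3$ themselves. So $r\equiv1$ gives $r=1$, and $r\equiv4$ gives $r=4$. The differences with residue $-1$ are the numbers $\pi_a-1$, so $r\equiv0$ gives $r=\pi_a$ for some $a$.

Define the witness as follows.

- The intercept is $1/2$.
- For $a\ge1$ and $b\ne a$, each positive lag $\ell F+\pi_a-\pi_b$ has weight $W_{ab}(\ell)$.
- Each lag in $\{1,\dots,F-1\}$ that is not in $\Pi-\Pi$ modulo $F$ has weight $-H-1$.
- All other weights are zero.

The memory and norm are as claimed. All scalar products are half-integers, so the margin is at least $1/2$.

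The position of time $t$ is $(t-1)\bmod F$. We show by induction on $t$ that the generated sequence has ones at the markers, the network bits at the positions $\pi_a$, and zeros elsewhere.

At a position in $\Pi$, every earlier one is at a lag in $\Pi-\Pi$, so no weight $-H-1$ is used. A lag congruent to $\pi_a-\pi_b$ joins two positions of $\Pi$ only if they are $\pi_a$ and $\pi_b$. Hence the scalar product is $1/2$ at a marker. At position $\pi_a$ it is the input of gate $a$ plus $1/2$.

At a position $r\notin\Pi$, property (11) gives a marker at a lag of weight $-H-1$, and the output is zero. This marker has already been written, except possibly for $r=2,3$ in the first frame. In those two cases the marker $r-2$ serves, because $2\notin\Pi-\Pi$. ■

### A.2. The Signals in Lemma 5

We store integer signals in two's complement, with one gate per bit. A linear function of signals is then a linear function of gates. AND, OR and NOT are threshold gates of constant mass, and a gate may read earlier gates in the same step. The network can therefore evaluate a Boolean circuit in each step, on inputs taken at fixed delays.

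A binary counter supplies the time. Circuits of size $B^{O(1)}$ compute from it the epoch, the sweep, the position and the page of any given module.

**Input streams.** The *input stream* of a module equals $X(\mathbf b,\mathbf i)$ at position $(\mathbf b,\mathbf i)$ of each block. It is zero at positions that have a digit at least $m$. Let $\mu<M^{e+n}$ be the integer whose $e+n$ base-$M$ digits all equal $m$. At positions with all digits below $m$, the streams are obtained as follows.

- In (a), the stream is a function of the time.
- In (b), it is zero during the first sweep of an epoch. Afterwards it satisfies $Y(\tau)=Y(\tau-M^\nu)+A(\tau-M^\nu+\mu)$.
- In (c), on the blocks where the array is read from $A$, it equals $A(\tau-aM^{e+n}+\mu)$. Here $a\ge1$ is the difference of $\mathbf k_l$ and $\boldsymbol\kappa$, both read in base $M$.

All these delays are positive, so the streams can be computed before the comparators in each step. A module uses at most $1+m^{\lceil n/h\rceil}$ such delays.

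**Encoding.** To produce $Z_{\delta,\gamma,c}$, first set the input stream to zero unless $|\mathbf b|=\delta$, $\|\mathbf s\|^2=\gamma$ and $\langle\mathbf i,\mathbf s\rangle=c$. Then apply one stage for each digit of the position.

For one of the first $e$ digits, with place value $M^l$ and current value $k$, replace the signal $Y$ by

$$Y'(\tau)=\sum_{b=0}^k\binom kb\,Y\big(\tau-(k-b)M^l\big).$$

For one of the last $n$ digits, with place value $M^l$, current value $z$ and corresponding page digit $s$, replace it by

$$Y'(\tau)=\mathbf 1[z\ge m-s]\;Y\big(\tau-(m-s)M^l\big).$$

Each stage changes one digit and stays within the block. Their composition is (3). All values are at most $2^{M\nu}$ in absolute value, and a stage reads at most $M$ fixed delays. Each stage therefore needs $B^{O(1)}$ gates.

**Resources.** There are at most $2+hm^{\lceil n/h\rceil}$ modules. Each has $B^{O(1)}$ signals and uses $B^{O(1)}m^{\lceil n/h\rceil}$ gates. The comparators and the circuit that selects among them use $B^{O(h)}$ gates. Hence $P\le B^{O(h)}m^{2n/h}$. Only the comparator weights depend on the stored signs.

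Every delay is at most one sweep, apart from the additional delay of at most $E-1$ epochs in (a). This gives the bound on $\Delta$.

Written in terms of bits, a filter (4) has mass at most $m^\nu\cdot2^K\cdot2^{m\nu}\cdot2^{M\nu+2}$. A comparator adds at most $E+P$ filters, and every other gate has constant mass. Therefore $\log H\le K+O(m\nu+\log(2EP))$, which completes the proof of Lemma 5. ■
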